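\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\bar F}
\newcommand{\G}{\mathcal{G}}
\newcommand{\orc}{\mathrm{or}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{P}{\to}}

\title{Bias correction for the distributed Hill estimator:\\ the oracle property under serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Zhou showed how to remove the bias of the Hill estimator when independent observations are spread over many machines. Their estimator can be inconsistent when extremes cluster in time. We cut the data in each machine into three folds and let each fold take its threshold from the next one, in cyclic order. For a class of $\beta$-mixing series, the resulting estimator is asymptotically unbiased and has the same limit law as the bias corrected estimator on the pooled data. The expected number of exceedances per machine may diverge, stay bounded or tend to zero. For independent data we recover the earlier limit law and remove its polynomial bound on the number of machines. A second estimator transmits four statistics per machine instead of five, and converges at a strictly faster rate under the hypotheses of the earlier theorem.
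\end{abstract}

\section{Introduction}

Let $F$ be a distribution function with tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$, and suppose that
\[
\lim_{t\to\infty}U(tx)/U(t)=x^{\gamma},\qquad x>0,
\]
for some $\gamma>0$. The classical estimator of the \emph{extreme value index} $\gamma$ is that of \citet{hill}. We study the estimation of $\gamma$ from $N=mn$ observations held by $m$ machines, $n$ in each. Every machine sends a fixed number of statistics, once, to a central machine. The benchmark is the \emph{oracle} estimator, which sees the pooled data and uses the same total number of tail observations.

Write $M_j^{(1)}\ge\dots\ge M_j^{(n)}$ for the ordered observations in machine $j$, and put
\[
R^{(\alpha)}=\frac1{km}\sum_{j=1}^m\sum_{i=1}^k\log^{\alpha}\big(M_j^{(i)}/M_j^{(k+1)}\big).
\]
The distributed Hill estimator of \citet{clza} is $R^{(1)}$. \citet{clzb} correct its bias by means of an estimate $\hat\rho$ of the second order parameter $\rho<0$:
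\begin{equation}\label{clz}
\check\gamma=R^{(1)}-\frac{1-\hat\rho}{\hat\rho}\,\frac{R^{(2)}-2(R^{(1)})^2}{2R^{(1)}}.
\end{equation}
Here $\hat\rho$ is computed from $k_\rho$ order statistics per machine, with $k/k_\rho\to0$, and five statistics are transmitted. Their main result, Theorem 2, assumes independent and identically distributed (i.i.d.) data, a third order condition, $m\to\infty$ and $n/\log m\to\infty$. It states that, for suitable $k$ and $k_\rho$,
\begin{equation}\label{clzclt}
\sqrt{km}\,(\check\gamma-\gamma)\dto N\big(0,\gamma^2\{1+(1-1/\rho)^2\}\big).
\end{equation}
This is the limit law of the oracle, and $k$ may be fixed. The conditions on $k$ force $m=O(N^{1-\epsilon})$ for some $\epsilon>0$.

The oracle does not need independence. The Hill estimator is asymptotically normal for mixing series \citep{hsing,drees}, and the oracle form of \eqref{clz} was analysed for $\beta$-mixing series by \citet{dhmz}; see also \citet{cdg}. Less is known in the distributed setting. \citet{clzc} prove that the difference between distributed and oracle estimators is negligible for i.i.d.\ data, when $k$ is of larger order than $m$ and the bias is at most of the order of the standard error. \citet{dps} obtain optimally weighted and bias reduced pooled estimators. They treat serial dependence by filtering the data through a model, which leads back to the independent case.

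Serial dependence is a real obstacle for \eqref{clz}. An autoregression with positive innovations and coefficient $\varphi\in(0,1)$ satisfies $X_{i+h}\ge\varphi^hX_i$. Unless the maximum is among the last $k$ observations, all log-ratios used by a machine are then at most $k\log(1/\varphi)$, whatever the value of $\gamma$. Averaging over machines does not remove such a distortion. \citet{bh} find a related inconsistency for a likelihood estimator based on the two largest values in each block, and correct it by estimating a parameter of the cluster distribution.

We avoid estimating the clusters. Each machine splits its data into three folds, and each fold takes its threshold from the next one in cyclic order. This improves on \eqref{clzclt} in three ways.
\begin{enumerate}
\item Asymptotic unbiasedness and the oracle limit law hold for $\beta$-mixing series, even for fixed $k$ (Theorems \ref{thm:main} and \ref{thm:oracle}). We assume no model for the dependence and no rate of convergence for the joint tails.
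\item The expected number of exceedances per machine may tend to zero. For i.i.d.\ data, the only remaining upper bound on $m$ is $n/\log m\to\infty$.
\item Four statistics per machine give a strictly faster rate than \eqref{clzclt} under the same hypotheses (Theorem \ref{thm:single}). This estimator can be tuned to differ negligibly from its oracle, even when a third order bias remains (Theorem \ref{thm:oracle}).
\end{enumerate}
Estimating a nuisance quantity on another fold is the familiar idea of cross-fitting \citep{schick,dml}, and schemes with three folds appear in \citet{nr}. In extreme value statistics, \citet{northrop} leaves out a block to reduce the bias of an extremal index estimator. The form of our bias correction is that of \citet{dhmz} and \citet{clzb}. To our knowledge, the cyclic thresholds and the resulting distributed theory for dependent data are new.

Section 2 gives the assumptions and the algorithm, and Section 3 the main results. Section 4 quantifies the failure of \eqref{clzclt} in an example. Section 5 discusses extensions, and the Appendix contains the proofs.

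We write $\bF=1-F$. The relation $a\asymp b$ means that $|a/b|$ and $|b/a|$ are bounded, and $\asymp_P$ is its counterpart in probability. Unspecified limits are taken as $N\to\infty$.

\section{Bias Correction Methodology}

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary with marginal distribution $F$. Machine $j$ holds $X_{j,1},\dots,X_{j,n}$. We allow two storage schemes: either $X_{j,i}=X_{(j-1)n+i}$, so that one long series is cut into pieces, or the machines hold independent copies of $(X_1,\dots,X_n)$.

On $F$ we impose the same third order condition as \citet{clzb}. There are $\rho<0$, $\tilde\rho\le0$ and functions $A,B$, tending to zero and eventually of constant sign, such that for $x>0$
\begin{equation}\label{third}
\lim_{t\to\infty}\frac1{B(t)}\left\{\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}-\frac{x^\rho-1}{\rho}\right\}
=\frac1{\tilde\rho}\left(\frac{x^{\rho+\tilde\rho}-1}{\rho+\tilde\rho}-\frac{x^\rho-1}{\rho}\right).
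\end{equation}
For $\tilde\rho=0$ the right side is read as a limit. Put
\[
w=1/(1-\rho)\in(0,1),\qquad \Delta(t)=A^2(t)+|A(t)B(t)|.
\]
Both $|A|$ and $\Delta$ are regularly varying with negative index.

Let $\beta(h)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge h}$ and the product of their laws. We assume the following.
\begin{itemize}
\item[(D1)] $\sum_{h\ge1}h^2\beta(h)<\infty$.
\item[(D2)] There are $C_0<\infty$, $\theta\in(0,1)$ and $\psi_h\ge0$ with $\sum_h\psi_h^\theta<\infty$ such that, for all $u$ and $h\ge1$,
\[
\PP(X_0>u,X_h>u)\le\bF(u)\{\psi_h+C_0\bF(u)\}.
\]
\item[(D3)] The limit $\lambda_h(x,y)=\lim_{u\to\infty}\PP(X_0>ue^{\gamma x},X_h>ue^{\gamma y})/\bF(u)$ exists for all $h\ge1$ and $x,y\ge0$.
\end{itemize}
Conditions (D2) and (D3) are modelled on those in \citet{drees}. We also choose an integer $r=r(N)\ge1$ and assume that
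\begin{equation}\label{design}
m\to\infty,\qquad N\beta(r)/r\to0,\qquad n/(r\log m)\to\infty.
\end{equation}
Conditions \eqref{third}, (D1)--(D3) and \eqref{design} are in force throughout.

For i.i.d.\ data, (D1)--(D3) hold, and \eqref{design} with $r=1$ is the condition of \citet{clzb}. Under geometric mixing, a suitable $r$ exists if $m\to\infty$ and $n/\log^2N\to\infty$.

As a dependent example, take the stationary solution of $X_i=\Pi_iX_{i-1}+\Xi_i$, with i.i.d.\ nonnegative pairs $(\Pi_i,\Xi_i)$ and $\E\Pi_1^s<1$ for some $s\in(0,1/\gamma)$. This covers positive autoregressions and squared ARCH(1) processes. We have $X_h=\Pi_1\cdots\Pi_hX_0+X_h'$, where $0\le X_h'\le X_h$ and $(\Pi_1\cdots\Pi_h,X_h')$ is independent of $X_0$. Regular variation of $\bF$ then gives (D3). It also gives (D2), because
\[
\PP(X_0>u,X_h>u)\le\bF(u)\bF(u/2)+(\E\Pi_1^s)^h\,\E\{(2X_0/u)^s\one(X_0>u)\},\qquad u>0.
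\]
Conditions for geometric mixing of such recursions are given by \citet{bdm}.

We now describe the algorithm. A \emph{level} is a pair of sequences $(k,c)$, with $k\ge1$ an integer and $c\ge1$ real, such that
\[
k/n\to0,\qquad \kappa:=3km\,c^{-1/\gamma}\to\infty.
\]
Put $t_N=N/\kappa$. The number $\kappa$ is the order of the total number of exceedances used. The basic choice is $c=1$; a large $c$ allows fewer exceedances than machines.

Let $n'=\lfloor n/3\rfloor$ and $q=n'-r+1$, so that $q\sim n/3$. For $s=1,2,3$, \emph{fold} $(j,s)$ consists of the $X_{j,i}$ with $i\in I_s=\{(s-1)n'+1,\dots,(s-1)n'+q\}$. Define
\[
T_{j,s}=c\times\{\text{the $k$th largest observation in fold }(j,s+1)\},
\]
where $s+1$ is read cyclically. Machine $j$ transmits
\[
S_j^{(\alpha)}=\sum_{s=1}^3\sum_{i\in I_s}\log^\alpha(X_{j,i}/T_{j,s})\,\one(X_{j,i}>T_{j,s}),\qquad\alpha=0,1,2,3.
\]
The central machine computes $S^{(\alpha)}=\sum_jS_j^{(\alpha)}$, the total number of exceedances $K=S^{(0)}$, and the moment ratios \citep{djv}
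\[
H_\alpha=\frac{S^{(\alpha)}}{\alpha S^{(\alpha-1)}},\qquad\alpha=1,2,3.
\]
If a threshold is not positive or a denominator vanishes, we set the estimators to zero. In all results below this has probability tending to zero.

The construction serves two purposes. A fold is nearly independent of its threshold, so the conditional mean of its contribution depends only on $F$ and the threshold. Moreover, no two folds supply thresholds to each other. This makes the centred contributions of the three folds uncorrelated once the folds are replaced by independent copies.

\section{Main results}

For a polynomial $\phi$, let $\phi(dx)=\phi(0)\delta_0(dx)+\phi'(x)\,dx$ on $[0,\infty)$, where $\delta_0$ is the unit mass at zero. For polynomials $\phi,\chi$ define
\[
\Gamma(\phi,\chi)=\iint\Big[e^{-\max(x,y)}+\sum_{h\ge1}\{\lambda_h(x,y)+\lambda_h(y,x)\}\Big]\phi(dx)\chi(dy).
\]
This is finite because $\lambda_h(x,y)\le\psi_h^\theta e^{-(1-\theta)\max(x,y)}$. Let
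\[
\chi_\alpha(x)=\frac{x^\alpha}{\alpha!}-\frac{x^{\alpha-1}}{(\alpha-1)!},\qquad
\Sigma=\big(\Gamma(\chi_\alpha,\chi_{\alpha'})\big)_{1\le\alpha,\alpha'\le3}.
\]
For i.i.d.\ data, $\Gamma(\phi,\chi)=\int_0^\infty\phi(x)\chi(x)e^{-x}dx$, and hence
\begin{equation}\label{iid}
\Sigma=\begin{pmatrix}1&1&1\\1&2&3\\1&3&6\end{pmatrix}.
\end{equation}

\subsection{Estimating the second order parameter}

The leading biases of $H_1,H_2,H_3$ form a geometric progression with ratio $w$, whatever the dependence.

\begin{prop}\label{prop:exp}
Let $(k,c)$ be a level with $\sqrt\kappa\,\Delta(t_N)=O(1)$. Then $K/\nu\pto1$ for a deterministic sequence $\nu\asymp\kappa$, and
\begin{equation}\label{exp}
H_\alpha/\gamma=1+a_Nw^\alpha+Z_\alpha/\sqrt K+\varepsilon_\alpha,\qquad\alpha=1,2,3,
\end{equation}
where
\[
a_N\asymp_PA(t_N),\qquad (Z_1,Z_2,Z_3)^T\dto N(0,\Sigma),\qquad
\varepsilon_\alpha=O_P\{\Delta(t_N)\}+o_P(\kappa^{-1/2}).
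\]
If the data are i.i.d.\ or $k\to\infty$, then $\nu\sim\kappa$. If $k\to\infty$, then also $\varepsilon_\alpha=d_\alpha(t_N)+o_P(\kappa^{-1/2})$, for functions $d_\alpha=O(\Delta)$ that depend only on $F$.
\end{prop}

The factor $a_N$ is random and is affected by the clusters, but it cancels to first order in
\[
\hat w=\frac{H_3-H_2}{H_2-H_1},\qquad\hat\rho=1-1/\hat w.
\]
This estimator is in the spirit of \citet{fgh}. It requires a level at which the bias is visible:
\begin{equation}\label{pilot}
\sqrt\kappa\,|A(N/\kappa)|\to\infty,\qquad\sqrt\kappa\,\Delta(N/\kappa)=O(1).
\end{equation}

\begin{theorem}\label{thm:rho}
If the level $(k,c)$ satisfies \eqref{pilot}, then $\sqrt\kappa A(t_N)(\hat w-w)=O_P(1)$ and $\sqrt\kappa A(t_N)(\hat\rho-\rho)=O_P(1)$.
\end{theorem}

\subsection{Asymptotically unbiased estimators for the extreme value index}

Compute $\hat w^*$ at a level $(k^*,c^*)$, with $\kappa^*$ defined accordingly. At a second level $(k,c)$, put
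\[
\tilde\gamma=\frac{H_2-\hat w^*H_1}{1-\hat w^*}.
\]
This is formula \eqref{clz} with $R^{(\alpha)}$ replaced by $S^{(\alpha)}/K$. Each machine sends seven statistics, two of which are counts.

\begin{theorem}\label{thm:main}
Assume \eqref{third}, (D1)--(D3) and \eqref{design}. Let $(k^*,c^*)$ be a level satisfying \eqref{pilot}, and let $(k,c)$ be any level with $\kappa/\kappa^*\to0$. Then
\[
\sqrt K(\tilde\gamma-\gamma)\dto N(0,\gamma^2v_1^T\Sigma v_1),\qquad v_1=\frac{(-w,1,0)^T}{1-w}.
\]
For i.i.d.\ data the variance is $\gamma^2\{1+(1-1/\rho)^2\}$.
\end{theorem}

One may also use a single level, and hence four statistics per machine:
\[
\hat\gamma=\frac{H_2-\hat wH_1}{1-\hat w}.
\]

\begin{theorem}\label{thm:single}
Assume \eqref{third}, (D1)--(D3) and \eqref{design}. If the level $(k,c)$ satisfies \eqref{pilot}, then $\hat\gamma-\gamma=O_P(\kappa^{-1/2})$. If moreover $\sqrt\kappa\,\Delta(t_N)\to0$, then
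\[
\sqrt K(\hat\gamma-\gamma)\dto N(0,\gamma^2v_2^T\Sigma v_2),\qquad v_2=\frac{(w^2,-2w,1)^T}{(1-w)^2}.
\]
For i.i.d.\ data the variance is $\gamma^2\{1+4(1-1/\rho)^2+(1-1/\rho)^4\}$.
\end{theorem}

Let $M^{(1)}\ge\dots\ge M^{(N)}$ be the ordered pooled observations. The oracle estimators $\tilde\gamma_\orc$ and $\hat\gamma_\orc$ are obtained on replacing $S^{(\alpha)}$ by
\[
S^{(0)}_\orc=\ell,\qquad S^{(\alpha)}_\orc=\sum_{i=1}^{\ell}\log^\alpha\big(M^{(i)}/M^{(\ell+1)}\big),\quad\alpha=1,2,3,
\]
with $\ell^*$ in place of $\ell$ for $\hat w^*$. Apart from the estimator of $\rho$, $\tilde\gamma_\orc$ is the estimator of \citet{dhmz}.

\begin{theorem}\label{thm:oracle}
Let $\ell\asymp\kappa$ and $\ell^*\asymp\kappa^*$ be deterministic integers.
\begin{itemize}
\item[(i)] Theorems \ref{thm:main} and \ref{thm:single} hold for $\tilde\gamma_\orc$ and $\hat\gamma_\orc$, with $\ell$ in place of $K$.
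\item[(ii)] Suppose that $k\to\infty$, at any speed, and $\ell\sim\kappa$. Then $\sqrt\kappa(\tilde\gamma-\tilde\gamma_\orc)\pto0$ under the conditions of Theorem \ref{thm:main}, and $\sqrt\kappa(\hat\gamma-\hat\gamma_\orc)\pto0$ under \eqref{pilot}.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that the hypotheses of Theorem 2 of \citet{clzb} hold with sequences $k_n$ and $k_\rho$. Theorem \ref{thm:main} then applies with $r=1$, $c=c^*=1$, $k=\lceil k_n/3\rceil$ and $k^*=\lceil k_\rho/3\rceil$. It gives the limit law in \eqref{clzclt}, with $K/\kappa\pto1$ and $\kappa\ge k_nm$. Theorem \ref{thm:single}, used at the level $(k^*,1)$, gives
\[
\sqrt{k_nm}\,(\hat\gamma-\gamma)\pto0.
\]
For a single i.i.d.\ sample, estimating $\gamma$ and $\rho$ at one common level goes back to \citet{fh} and \citet{pq}.
\end{remark}

\begin{remark}
Let $A(t)\asymp t^\rho$ and $B(t)\asymp t^{\tilde\rho}$. Put $\rho'=\rho+\max(\rho,\tilde\rho)$ and $\kappa_{\max}=N^{2|\rho'|/(1+2|\rho'|)}$. The result \eqref{clzclt} requires $km=o(\kappa_{\max})$, and so $m=o(\kappa_{\max})$. In our results, every $\kappa\to\infty$ with $\kappa=o(N)$ is available for every $m$ allowed by \eqref{design}. Indeed, take $k\to\infty$ with $k=o(n)$ and $3km\ge\kappa$, and set $c=(3km/\kappa)^\gamma$.

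The choice $\kappa=\kappa_{\max}$ gives $\hat\gamma$ the rate $\kappa_{\max}^{-1/2}$. A third order bias may remain at this boundary. \citet[Remark 3]{clzb} point out that their estimator may then lose the oracle property. By Theorem \ref{thm:oracle}(ii), $\hat\gamma$ keeps it.
\end{remark}

\section{Comparison with the earlier distributed estimator}

We use a standard model of clustering that allows explicit calculation. Fix $\pi\in(0,1)$. At each time let $X_i=X_{i-1}$ with probability $\pi$, and otherwise draw $X_i$ afresh from $F$. Then $\beta(h)\le\pi^h$, and (D2) and (D3) hold with $\psi_h=\pi^h$ and $\lambda_h(x,y)=\pi^he^{-\max(x,y)}$. The results of Section 3 apply, with the i.i.d.\ variances multiplied by $(1+\pi)/(1-\pi)$.

\begin{prop}\label{prop:fail}
Let the machines hold independent copies of this chain. Let $1\le k=o(n)$ and $\sqrt{km}\,\Delta(n/k)=O(1)$. In \eqref{clz}, use any consistent $\hat\rho$ such that $A(n/k)(\hat\rho-\rho)=O_P\{(km)^{-1/2}\}+o_P(1/k)$. Then
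\[
\check\gamma-\gamma=\frac{\gamma}{|\rho|}\,\frac{\pi(1-\pi^k)}{(1-\pi)k}\{1+o_P(1)\}+O_P\{(km)^{-1/2}\}.
\]
\end{prop}

The condition on $\hat\rho$ holds for the true value $\rho$. For fixed $k$ it holds for every consistent estimator. Thus, even when $\rho$ is known, $\check\gamma$ is inconsistent for fixed $k$, and $\sqrt{km}(\check\gamma-\gamma)\pto\infty$ whenever $m/k\to\infty$.

\section{Discussion}

We describe three extensions and then the limits of the results.

First, the matrix $\Sigma$ can be estimated from the messages already sent. Put
\[
\zeta_{j,\alpha}=\frac{S_j^{(\alpha)}-\alpha H_\alpha S_j^{(\alpha-1)}}{\alpha!\,H_1^\alpha},\qquad
\hat\Sigma_{\alpha\alpha'}=\frac1K\sum_{j=1}^m\zeta_{j,\alpha}\zeta_{j,\alpha'}.
\]

\begin{prop}\label{prop:var}
Under the conditions of Proposition \ref{prop:exp}, if $\kappa A^2(t_N)=o(m)$, then $\hat\Sigma\pto\Sigma$.
\end{prop}

The extra condition is automatic for bounded $k$. When the limit variance is positive, this gives confidence intervals for $\gamma$.

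Second, each message is unchanged if the data in that machine are multiplied by a positive constant. Theorems \ref{thm:rho}--\ref{thm:single} therefore hold when the machines have arbitrary unknown scale factors.

Third, $H_3$ can be used to lower the variance in Theorem \ref{thm:main}. Let $\tilde\gamma'=(H_3-\hat w^*H_2)/(1-\hat w^*)$. By \eqref{twolevel} below, that theorem holds for $(1-x)\tilde\gamma+x\tilde\gamma'$, with $v_1$ replaced by $(1-x)v_1+x(0,-w,1)^T/(1-w)$. The weight $x$ may be replaced by a consistent estimate. For i.i.d.\ data and $\tau=1-1/\rho$, the variance is $\gamma^2\{1+(\tau+x)^2+\tau^2x^2\}$. At $x=-\tau/(1+\tau^2)$ it equals $\gamma^2\{\tau^2+(1+\tau^2)^{-1}\}$, which is smaller than the variance in \eqref{clzclt}. For related variance reductions in a single sample, see \citet{cdg}.

Our results are asymptotic and keep the assumption $\rho<0$. The admissible levels depend on $F$, and we give no data-driven rule for choosing them. We do not claim that the mixing conditions are necessary or that the variances are minimal.

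\appendix
\section{Proofs}

\subsection{Preliminary}

The letter $C$ denotes constants that may change from line to line. We may increase $\theta$, and so assume $\theta\in(2/3,1)$. As $\beta$ is nonincreasing, (D1) gives $\beta(h)\le Ch^{-3}$. We use Potter's bounds for regularly varying functions and the following three facts.
\begin{itemize}
\item[(F1)] The joint law of $J$ successive blocks of $(X_i)$, at index distance at least $r$ from each other, is within $J\beta(r)$ in total variation of the product of their laws \citep{eberlein}.
\item[(F2)] If $Q,Q'$ are functions of blocks at distance at least $h$, and $s>2$, then $|\Cov(Q,Q')|\le C\beta(h)^{1-2/s}\|Q\|_s\|Q'\|_s$. The value $s=\infty$ is allowed \citep{davydov}.
\item[(F3)] For independent $Q_a\ge0$ and $x>0$, $\PP\{\sum(\E Q_a-Q_a)\ge x\}\le\exp\{-x^2/(2\sum\E Q_a^2)\}$ \citep{maurer}.
\end{itemize}
For $\alpha=0,\dots,3$, put $\phi_\alpha(x)=x^\alpha/\alpha!-1$ and $b_\alpha=(w^\alpha-1)/\rho$. Then $\phi_\alpha-\phi_{\alpha-1}=\chi_\alpha$ and $b_\alpha-b_{\alpha-1}=w^\alpha$. Let $Y$ be standard Pareto, so that $\PP(Y>y)=1/y$ for $y\ge1$.

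\begin{lemma}\label{lem:marg}
There are $A_0\sim A$ and $B_0\asymp B$, eventually of constant sign and regularly varying in absolute value, with the following properties.
\begin{itemize}
\item[(i)] For a bounded continuous $\Psi$ with $\Psi(1)=0$, uniformly in $x\ge1$ as $t\to\infty$,
\[
\log\frac{U(tx)}{U(t)}=\gamma\log x+A_0(t)\frac{x^\rho-1}\rho+A_0(t)B_0(t)\Psi(x)+o\{\Delta(t)\}.
\]
\item[(ii)] As $u\to\infty$, $u^{1/\gamma}\bF(u)$ has a finite positive limit. With $t=1/\bF(u)$, we have $\log u=\log U(t)+o\{\Delta(t)\}$.
\item[(iii)] With $t=1/\bF(u)$,
\[
\mu_\alpha(u):=\E\big[\phi_\alpha\{\gamma^{-1}\log(X_0/u)\}\mid X_0>u\big]=b_\alpha A_0(t)/\gamma+g_\alpha(t)+o\{\Delta(t)\},
\]
where $g_\alpha$ is a fixed linear combination of $A_0^2$ and $A_0B_0$. The same expansion holds for $\E\phi_\alpha[\gamma^{-1}\log\{U(tY)/U(t)\}]$ as $t\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
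Apply Theorem B.3.10 of \citet{dhf} to $\pm\{\log U(t)-\gamma\log t\}$. It provides $A_0,B_0$ such that, for each $\epsilon>0$, all large $t$ and all $x\ge1$, the remainder in (i) is at most $\epsilon|A_0(t)B_0(t)|x^{\rho+\tilde\rho+\epsilon}$ in absolute value. Here $\Psi(x)=(x^{\rho+\tilde\rho}-1)/(\rho+\tilde\rho)$ if $\tilde\rho<0$, and $\Psi(x)=\rho^{-1}x^\rho\log x$ if $\tilde\rho=0$. This proves (i).

By (i), $\log U(t)-\gamma\log t$ satisfies the Cauchy criterion at infinity. Inversion gives the first claim in (ii). For $t=1/\bF(u)$, we have $U(y)>u$ if and only if $y>t$. Thus $U(t)\le u<U(tx)$ for all $x>1$, and the second claim follows on letting $x\downarrow1$ in (i).

Given $X_0>u$, the variable $X_0$ has the law of $U(tY)$. Insert (i) and (ii) in $\phi_\alpha$, expand the power, and use $\E\{(\log Y)^{\alpha-1}(Y^\rho-1)/\rho\}=(\alpha-1)!\,b_\alpha$. This proves (iii).
\end{proof}

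For a polynomial $\phi$ and $u>0$, write
\[
\xi_i(\phi,u)=\phi\{\gamma^{-1}\log(X_i/u)\}\one(X_i>u),\qquad D_q(\phi,u)=\sum_{i=1}^q\{\xi_i(\phi,u)-\E\xi_i(\phi,u)\}.
\]
In the next two lemmas $q$ is an arbitrary positive integer, $p=\bF(u)$ and $\xi_i=\xi_i(\phi,u)$.

\begin{lemma}\label{lem:var}
\begin{itemize}
\item[(i)] For each $s\ge1$, all $h\ge1$ and all large $u$,
\[
\E|\xi_0|^s\le C_sp,\qquad\E|\xi_0\xi_h|\le Cp(\psi_h^\theta+p^\theta),\qquad\sum_{i\in\mathbb Z}|\Cov(\xi_0,\xi_i)|\le Cp.
\]
\item[(ii)] $\E\{D_q(\phi,u)D_q(\chi,u)\}/(qp)\to\Gamma(\phi,\chi)$ as $\min(q,u)\to\infty$.
\item[(iii)] If $u\to\infty$ and $u'/u\to1$, then $\E\{D_q(\phi,u)-D_q(\phi,u')\}^2=o(qp)$, uniformly in $q$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\iota_i(x)=\one(X_i>ue^{\gamma x})$, so that $\xi_i=\int\iota_i(x)\phi(dx)$. By Lemma \ref{lem:marg}(ii), $\E\iota_i(x)\le2pe^{-x}$ for $x\ge0$ and large $u$. This gives the first bound in (i). Put $\delta_h=\min\{\psi_h+(C_0+1)p,\ \beta(h)/p\}$. Taking weighted geometric means of the available bounds, we get
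\begin{align}
\E\{\iota_0(x)\iota_h(y)\}&\le2p(\psi_h+C_0p)^\theta e^{-(1-\theta)\max(x,y)},\notag\\
|\Cov\{\iota_0(x),\iota_h(y)\}|&\le2p\,\delta_h^\theta\,e^{-(1-\theta)\max(x,y)}.\label{cov}
\end{align}
Splitting the sum at $h=p^{-2/3}$ gives
\begin{equation}\label{lags}
\sum_{h>L}\delta_h^\theta\le\sum_{h>L}\psi_h^\theta+Cp^{\theta-2/3}.
\end{equation}
Integration in $x$ and $y$ now proves (i).

The ratio in (ii) equals
\[
\sum_{|h|<q}(1-|h|/q)\iint p^{-1}\Cov\{\iota_0(x),\iota_h(y)\}\,\phi(dx)\chi(dy).
\]
Each term converges by (D3) and dominated convergence. The lags $|h|>L$ are controlled by \eqref{cov} and \eqref{lags}. This proves (ii).

For (iii), we may assume $u'\ge u$. Put $\eta_i=\xi_i(\phi,u)-\xi_i(\phi,u')$. The event $u<X_0\le u'$ has probability $o(p)$, and $\eta_0$ is bounded on it. On $X_0>u'$, we have $|\eta_0|\le C\log(u'/u)\{1+\log(X_0/u)\}^{C}$. Hence $\E\eta_0^2=o(p)$, which controls any fixed number of lags. The bound \eqref{cov} remains true if either indicator uses $u'$ in place of $u$. So \eqref{lags} controls the other lags.
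\end{proof}

\begin{lemma}\label{lem:ui}
For every $\epsilon>0$ there is $C_\epsilon$ such that, for all large $u$ and all $q$, we can write $D_q(\phi,u)=D'+D''$ with
\[
\E(D')^4\le C_\epsilon\{qp+(qp)^2\},\qquad\E(D'')^2\le\epsilon qp.
\]
\end{lemma}

\begin{proof}
Let $l=\lceil p^{-2/3}\rceil$. Cut $\{1,\dots,q\}$ into consecutive blocks of length $l$, the last possibly shorter. Let $l_a$ be the length of block $a$, and $Q_a$ the sum of the $\xi_i$ over it. Let $D'$ and $D''$ be the centred sums of $Q_a\one(|Q_a|\le y)$ and $Q_a\one(|Q_a|>y)$, where $y\ge1$ is chosen below. If $q>l$, there are at most $2q/l$ blocks.

In this paragraph, sums run over block $a$. Since $lp^\theta\to0$, Lemma \ref{lem:var}(i) gives $\E(\sum|\xi_i|)^2\le Cl_ap$. Splitting according to whether $|\xi_i|>y^{1/2}$, and using $\one(|Q_a|>y)\le\sum|\xi_i|/y$, gives
\[
\sum\xi_i^2\,\one(|Q_a|>y)\le y^{-1}\sum\xi_i^4+y^{-1/2}\Big(\sum|\xi_i|\Big)^2.
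\]
Also $Q_a^2\le(2L+1)\sum\xi_i^2+\sum_{|i-i'|>L}|\xi_i\xi_{i'}|$ for every $L$. Therefore
\[
\E\{Q_a^2\one(|Q_a|>y)\}\le Cl_ap\Big\{(2L+1)y^{-1/2}+\sum_{h>L}\psi_h^\theta+lp^\theta\Big\}.
\]
Choose $L$ and then $y$ so that this is at most $\epsilon l_ap/6$ for large $u$.

Equal and adjacent blocks now contribute at most $\epsilon qp/2$ to $\E(D'')^2$. For the other pairs use (F2) with $s=2/(1-\theta)$ and $\|Q_a\|_s\le Clp^{1/s}$. Their contribution is at most
\[
C(q/l)\,l^2p^{1-\theta}\sum_{d\ge1}(dl)^{-3\theta}\le Cqp\cdot p^{\theta-2/3}.
\]
This proves the bound for $D''$.

The summands $\eta_a$ of $D'$ satisfy $|\eta_a|\le2y$ and $\E|\eta_a|\le2yl_ap$. This settles the case $q\le l$. For $q>l$ we use the largest gap argument, as in \citet{dl}; constants may now depend on $y$. Put $e_0=e_1=lp$ and $e_d=\beta\{(d-1)l\}$ for $d\ge2$. By (F2), $|\E\eta_a\eta_{a+d}|\le Ce_d$. If $a_1\le a_2\le a_3\le a_4$ have largest successive gap $d$, then splitting at that gap gives
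\[
|\E\eta_{a_1}\eta_{a_2}\eta_{a_3}\eta_{a_4}|\le Ce_d+|\E\eta_{a_1}\eta_{a_2}|\,|\E\eta_{a_3}\eta_{a_4}|.
\]
For given $a_1$ and $d$ there are at most $3(d+1)^2$ such quadruples. By monotonicity of $\beta$,
\[
\sum_{d\ge0}(d+1)^2e_d\le Clp+Cl^{-3}\sum_hh^2\beta(h)\le Clp.
\]
Summation yields $\E(D')^4\le C\{qp+(qp)^2\}$.
\end{proof}

From now on $q$ is again the length of a fold.

\begin{lemma}\label{lem:thr}
Let $(k,c)$ be a level, and let $M$ be the $k$th largest of $X_1,\dots,X_q$. There is a deterministic $x_N=o(q)$ such that $\G=\{q\bF(M)\le x_N\}$ satisfies $m\PP(\G^c)\to0$. For positive regularly varying $f$ with nonpositive index, put
\[
W(f)=\one_\G\;t_N\bF(cM)\,\frac{f\{1/\bF(cM)\}}{f(t_N)},\qquad W=W(1).
\]
Then every moment of $W(f)$ is bounded in $N$, and $\liminf\E W(f)>0$. If $k\to\infty$, then $cM/U(t_N)\pto1$ and $\E W(f)\to1$. For i.i.d.\ data, $\E W\to1$.
\end{lemma}

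\begin{proof}
Take $u$ with $qp\ge8k$, where $p=\bF(u)$. Select $J=\lfloor q/(2r)\rfloor$ blocks of length $r$, separated by gaps of length $r$. For large $N$ we have $Jr\ge q/4$. The number $Q_a$ of exceedances of $u$ in block $a$ has mean $rp$, and $\E Q_a^2\le Crp(1+rp)$ by (D2). If $M\le u$, then $\sum Q_a<k\le Jrp/2$. By (F1) and (F3), there is a constant $\eta_0>0$ such that
\[
\PP(M\le u)\le q\beta(r)/r+\exp\{-\eta_0\min(qp,q/r)\}.
\]
Let $s_N=\{(q/r)\log m\}^{1/2}$ and $\delta=q\beta(r)/r+e^{-\eta_0s_N}$. By \eqref{design}, $s_N=o(q/r)$ and $m\delta\to0$. Letting $u$ increase through the half-line $\{u:q\bF(u)>x\}$ gives
\[
\PP\{q\bF(M)>x\}\le\delta+e^{-\eta_0x},\qquad x\ge8k.
\]
Take $x_N=\max\{8k,\eta_0^{-1}\log(1/\delta)\}\le\max(8k,s_N)=o(q)$. Then $\PP(\G^c)\le2\delta$. Since $\delta\le e^{-\eta_0x}$ for $8k\le x<x_N$, we also have
\begin{equation}\label{tail}
\PP\{q\bF(M)>x,\ \G\}\le2e^{-\eta_0x},\qquad x\ge8k.
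\end{equation}

On $\G$, $M\ge U(q/x_N)\to\infty$. Lemma \ref{lem:marg}(ii) and $t_N\sim qc^{1/\gamma}/k$ thus give
\[
W=\{1+o(1)\}\one_\G\,q\bF(M)/k,
\]
uniformly. By \eqref{tail}, every moment of $W$ is bounded. Markov's inequality for the number of exceedances gives $\PP\{M>U(2q/k)\}\le1/2$. So $\PP(W\ge1/3)\ge1/3$ for large $N$.

If $f$ has index $-a\le0$, Potter's bounds give, for large $N$,
\[
\tfrac12\min(W^{a+1/2},W^{a+3/2})\le W(f)\le2\max(W^{a+1/2},W^{a+3/2}).
\]
The claims on the moments and the lower limit follow.

Let $k\to\infty$ and fix $y>0$. The number of exceedances of $yU(q/k)$ has mean asymptotic to $ky^{-1/\gamma}$, and variance $O(k)$ by Lemma \ref{lem:var}(i). Thus $M/U(q/k)\pto1$. It follows that $cM/U(t_N)\pto1$ and $W(f)\pto1$. Bounded second moments then give $\E W(f)\to1$.

For i.i.d.\ data, $\bF(M)$ is uniformly equivalent on $\G$ to the $k$th smallest of $q$ independent uniform variables. That order statistic has mean $k/(q+1)$ and second moment $O(k^2/q^2)$, so $\E W\to1$.
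\end{proof}

The last lemma concerns the oracle. Let $\tilde D(\phi,u)$ be the analogue of $D_q(\phi,u)$ formed from all $N$ observations. Under either storage scheme, Lemma \ref{lem:var} applies to it with $N$ in place of $q$.

\begin{lemma}\label{lem:or}
Let $\ell\to\infty$, $t=N/\ell\to\infty$, $\sqrt\ell\,\Delta(t)=O(1)$ and $u=U(t)$. There is a deterministic $a_\orc\sim A(t)/\gamma$ such that, for $\alpha=1,2,3$,
\[
\frac{S_\orc^{(\alpha)}}{\alpha!\gamma^\alpha\ell}-1=a_\orc b_\alpha+\frac{\tilde D(\phi_\alpha,u)}{\ell}+g_\alpha(t)+o_P(\ell^{-1/2}).
\]
\end{lemma}

\begin{proof}
We follow the argument of \citet{ghosh} for sample quantiles. Fix $z\in\mathbb R$, and put $u_z=ue^{\gamma z/\sqrt\ell}$ and $t_z=1/\bF(u_z)$. Then $t_z/t\to1$, and Lemma \ref{lem:marg}(i)--(ii) gives
\[
\gamma z/\sqrt\ell=\{\gamma+o(1)\}\log(t_z/t)+o\{\Delta(t)\}.
\]
Hence $N\bF(u_z)=\ell-z\sqrt\ell+o(\sqrt\ell)$.

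Let $\tilde S^{(\alpha)}(v)=\sum_{j,i}\log^\alpha(X_{j,i}/v)\one(X_{j,i}>v)$ and $\zeta=\{\tilde S^{(0)}(u)-\ell\}/\sqrt\ell$. By Lemma \ref{lem:var}, $\zeta=O_P(1)$ and
\[
\{\tilde S^{(0)}(u_z)-\ell\}/\sqrt\ell=\zeta-z+o_P(1),\qquad\tilde S^{(\alpha)}(u_z)/\ell\pto\alpha!\gamma^\alpha.
\]
By monotonicity, both statements hold uniformly for $z$ in compact sets. Put $\hat u=M^{(\ell+1)}$. Since $\hat u\le v$ if and only if $\tilde S^{(0)}(v)\le\ell$, we obtain $\sqrt\ell\log(\hat u/u)=\gamma\zeta+o_P(1)$. Therefore
\[
S_\orc^{(\alpha)}=\tilde S^{(\alpha)}(u)-\alpha\int_u^{\hat u}\tilde S^{(\alpha-1)}(v)\frac{dv}v
=\tilde S^{(\alpha)}(u)-\alpha!\gamma^\alpha\sqrt\ell\,\zeta+o_P(\sqrt\ell).
\]
By the definition of $\zeta$, this says that
\[
S_\orc^{(\alpha)}/(\alpha!\gamma^\alpha)-\ell=\tilde D(\phi_\alpha,u)+N\bF(u)\mu_\alpha(u)+o_P(\sqrt\ell).
\]
Apply Lemma \ref{lem:marg}(iii), and take $a_\orc=t\bF(u)A_0\{1/\bF(u)\}/\gamma$.
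\end{proof}

\subsection{Proofs for Section 3}

By (F1), the joint law of the $3m$ folds is within $3m\beta(r)\le3N\beta(r)/r\to0$ of the product law. In proving limit statements about functions of the folds, we may therefore take the folds to be independent.

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Let $\G_{j,s}$, $W_{j,s}(f)$ and $W_{j,s}$ be the objects of Lemma \ref{lem:thr} computed from fold $(j,s+1)$. With probability tending to one, all $\G_{j,s}$ occur. Let $D_q^{j,s}(\phi,u)$ be $D_q(\phi,u)$ computed from fold $(j,s)$. Put
\[
V_{j,s}(\phi)=\one_{\G_{j,s}}D_q^{j,s}(\phi,u)\big|_{u=T_{j,s}},\qquad V_j(\phi)=\sum_{s=1}^3V_{j,s}(\phi),\qquad\nu=\frac{3mq}{t_N}\E W.
\]
As $3mq/t_N\sim\kappa$, Lemma \ref{lem:thr} gives the stated relations between $\nu$ and $\kappa$.

\emph{Step 1: the central limit theorem.} Given folds $s+1$ and $s+2$ of machine $j$, the variable $V_{j,s}(\phi)$ has mean zero. The variable $V_{j,s+1}(\chi)$ is a function of these two folds. Hence $\E\{V_{j,s}(\phi)V_{j,s+1}(\chi)\}=0$. The pairs $(s,s+1)$ exhaust all pairs of distinct folds in a machine.

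On $\G_{j,s}$ the threshold tends to infinity uniformly, and $q\bF(T_{j,s})=qW_{j,s}/t_N$. Conditioning on the threshold and using Lemma \ref{lem:var}(ii), we obtain
\[
\nu^{-1}\sum_j\E\{V_j(\phi)V_j(\chi)\}\to\Gamma(\phi,\chi).
\]
For real $a,b$ and $y>0$, we have $(a+b)^2\one(|a+b|>y)\le16a^4/y^2+4b^2$. Apply this to the decomposition in Lemma \ref{lem:ui}, conditionally on the threshold. For all $\epsilon,\eta>0$ and large $N$,
\[
\frac1\nu\sum_{j,s}\E\big[V_{j,s}^2(\phi)\one\{|V_{j,s}(\phi)|>\eta\sqrt\nu\}\big]\le\frac{CC_\epsilon}{\eta^2}\Big(\frac1\kappa+\frac1m\Big)+4\epsilon.
\]
Since $|V_j|\le3\max_s|V_{j,s}|$, the independent variables $V_j(\phi)/\sqrt\nu$ satisfy Lindeberg's condition. They are linear in $\phi$. Thus the sums $\nu^{-1/2}\sum_jV_j(\phi)$ are jointly asymptotically normal, with mean zero and covariance $\Gamma$.

\emph{Step 2: the conditional means.} The $3m$ variables $W_{j,s}(f)$ are i.i.d.\ with bounded variance, so
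\begin{equation}\label{lln}
\frac1{3m}\sum_{j,s}W_{j,s}(f)=\E W(f)+o_P(1).
\end{equation}
When all $\G_{j,s}$ occur, $K=\sum_jV_j(1)+(q/t_N)\sum_{j,s}W_{j,s}$. Hence $K/\nu\pto1$. On the same event,
\begin{equation}\label{machine}
\frac{S_j^{(\alpha)}}{\alpha!\gamma^\alpha}-S_j^{(0)}=V_j(\phi_\alpha)+\frac q{t_N}\sum_sW_{j,s}\,\mu_\alpha(T_{j,s}).
\end{equation}
Define
\[
a_N=\frac q{\gamma t_NK}\sum_{j,s}W_{j,s}A_0\{1/\bF(T_{j,s})\}.
\]
By \eqref{lln}, $a_N=\gamma^{-1}A_0(t_N)\{\E W(|A_0|)/\E W+o_P(1)\}$, so $a_N\asymp_PA(t_N)$. Sum \eqref{machine} over $j$ and apply Lemma \ref{lem:marg}(iii). This gives
\[
x_\alpha:=\frac{S^{(\alpha)}}{\alpha!\gamma^\alpha K}-1=a_Nb_\alpha+\frac1K\sum_jV_j(\phi_\alpha)+e_\alpha.
\]
Here $e_\alpha=O_P\{\Delta(t_N)\}$, by \eqref{lln} with $f=\Delta$. If $k\to\infty$, use \eqref{lln} also with $f=A_0^2$ and $f=|A_0B_0|$. As $\E W(f)\to1$, we then have $e_\alpha=g_\alpha(t_N)+o_P\{\Delta(t_N)\}$ and $\gamma a_N/A_0(t_N)\pto1$.

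\emph{Step 3: the ratios.} We have $x_0=0$, $x_\alpha=a_Nb_\alpha+O_P(\kappa^{-1/2})$ and $a_N^2=O_P(\kappa^{-1/2})$. Therefore
\[
\frac{H_\alpha}\gamma=\frac{1+x_\alpha}{1+x_{\alpha-1}}=1+x_\alpha-x_{\alpha-1}-a_N^2b_{\alpha-1}w^\alpha+o_P(\kappa^{-1/2}).
\]
This is \eqref{exp}, with $Z_\alpha=K^{-1/2}\sum_jV_j(\chi_\alpha)$ and $d_\alpha=g_\alpha-g_{\alpha-1}-b_{\alpha-1}w^\alpha A_0^2/\gamma^2$, where $g_0=0$.
\end{proof}

In the following proofs, write $y_\alpha=Z_\alpha/\sqrt K+\varepsilon_\alpha=O_P(\kappa^{-1/2})$ and $y=(y_1,y_2,y_3)^T$.

\begin{proof}[Proof of Theorem \ref{thm:rho}]
By \eqref{exp},
\begin{equation}\label{what}
\hat w-w=\frac{y_3-(1+w)y_2+wy_1}{a_Nw(w-1)+y_2-y_1}.
\end{equation}
Under \eqref{pilot}, $y_\alpha=o_P(|a_N|)$. This proves the first claim. The second follows because $w>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The functions $t^{-1/2}|A(t)|$ and $t^{-1/2}\Delta(t)$ are regularly varying with negative index. Since $\kappa/\kappa^*\to0$, Potter's bounds give
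\[
\frac{\sqrt\kappa A(N/\kappa)}{\sqrt{\kappa^*}A(N/\kappa^*)}\to0,\qquad\sqrt\kappa\,\Delta(N/\kappa)\to0.
\]
Proposition \ref{prop:exp} thus applies at the level $(k,c)$, with $\varepsilon_\alpha=o_P(\kappa^{-1/2})$. By Theorem \ref{thm:rho}, $a_N(\hat w^*-w)=o_P(\kappa^{-1/2})$. For $\alpha=1,2$,
\begin{equation}\label{twolevel}
\frac{H_{\alpha+1}-\hat w^*H_\alpha}{\gamma(1-\hat w^*)}-1
=\frac{a_Nw^\alpha(w-\hat w^*)+y_{\alpha+1}-\hat w^*y_\alpha}{1-\hat w^*}
=\frac{y_{\alpha+1}-wy_\alpha}{1-w}+o_P(\kappa^{-1/2}).
\end{equation}
Taking $\alpha=1$ proves the limit law. The i.i.d.\ variance follows from \eqref{iid} and $1/(1-w)=1-1/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
The first equality in \eqref{twolevel} also holds with $\hat w$ in place of $\hat w^*$. By \eqref{what},
\[
a_Nw(w-\hat w)=\frac{y_3-(1+w)y_2+wy_1}{1-w}+o_P(\kappa^{-1/2}).
\]
Consequently,
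\begin{equation}\label{onelevel}
\hat\gamma/\gamma-1=v_2^Ty+o_P(\kappa^{-1/2}).
\end{equation}
The claims follow from Proposition \ref{prop:exp} and \eqref{iid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Put $u=U(N/\ell)$. Lemma \ref{lem:or} and Step 3 above show that the oracle ratios equal $\gamma(1+a_\orc w^\alpha+y_\alpha^\orc)$, where
\[
y_\alpha^\orc=\tilde D(\chi_\alpha,u)/\ell+d_\alpha(N/\ell)+o_P(\ell^{-1/2}).
\]
At most $3mr=o(N)$ observations lie outside the folds. By Lemma \ref{lem:var}(i), applied under the true law, their contribution to $\tilde D(\chi_\alpha,u)$ has variance $o(\ell)$. We may thus replace $\tilde D(\chi_\alpha,u)$ by $\sum_{j,s}D_q^{j,s}(\chi_\alpha,u)$, and then pass to independent folds.

Step 1, with every threshold equal to $u$, shows that these three sums, divided by $\sqrt\ell$, converge jointly to $N(0,\Sigma)$. The same argument applies to $\ell^*$. The proofs of Theorems \ref{thm:rho}--\ref{thm:single} used only such expansions. Hence \eqref{twolevel} and \eqref{onelevel} hold for the oracle with $y^\orc$ in place of $y$. This proves (i).

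For (ii), consider the differences $V_{j,s}(\chi_\alpha)-D_q^{j,s}(\chi_\alpha,u)$. As in Step 1, they are centred and uncorrelated. Given $T_{j,s}$, the second moment of such a difference is at most $C(q/t_N)(1+W_{j,s})$. This conditional moment is also $o_P(q/t_N)$, by Lemma \ref{lem:var}(iii) and $T_{j,s}/u\pto1$. Since $W$ is bounded in $L^2$, the unconditional second moment is $o(q/t_N)$. The sum of the differences is therefore $o_P(\sqrt\kappa)$.

Also $K/\ell\pto1$, and regular variation gives $d_\alpha(N/\ell)=d_\alpha(t_N)+o\{\Delta(t_N)\}$. Hence $y-y^\orc=o_P(\kappa^{-1/2})$. Now \eqref{twolevel} and \eqref{onelevel} give (ii).
\end{proof}

\subsection{Proofs for Sections 4 and 5}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Write $X_{j,i}=U(Y_{j,i})$, where $(Y_{j,i})_i$ is the same chain with standard Pareto marginal. It consists of runs of equal values. Given the number of runs, their lengths are exchangeable and independent of their values. Sorting the runs by value thus preserves the law of the sequence of lengths. So successive order statistics are tied with probability $\pi$, independently.

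Let $Y_j^*$ be the $(k+1)$th largest of the $Y_{j,i}$, and $L_j$ the number of them that exceed $Y_j^*$. Then $\PP(k-L_j\ge i)=\pi^i$ for $1\le i\le k$, and hence
\[
\bar L:=\frac1{km}\sum_jL_j=1-\frac{\pi(1-\pi^k)}{(1-\pi)k}+O_P\Big(\frac1{k\sqrt m}\Big).
\]
In particular, $\bar L\ge1-\pi+o_P(1)$. The sum of the squared lengths of the runs above $Y_j^*$ is at most the number of ordered tied pairs among the top $k$ values, diagonal included. Its mean is thus at most $k(1+\pi)/(1-\pi)$.

The argument for \eqref{tail} used only (D2) and \eqref{design}. It applies to the Pareto chain with $(n,k+1)$ in place of $(q,k)$. It gives events $\G_j$, determined by $Y_j^*$, that all occur with probability tending to one. On $\G_j$ we have $Y_j^*\to\infty$ uniformly, and $\one_{\G_j}n/(kY_j^*)$ has bounded moments. By Potter's bounds, $\E\{\one_{\G_j}f(Y_j^*)\}=O\{f(n/k)\}$ for $f=|A_0|$ and $f=\Delta$.

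Condition on the run lengths, on $Y_j^*$, and on which runs lie at and above $Y_j^*$. The values of the runs above are then i.i.d.\ with the law of $Y_j^*Y$. Consider
\[
\sum_{i:\,Y_{j,i}>Y_j^*}\phi_\alpha\big[\gamma^{-1}\log\{X_{j,i}/U(Y_j^*)\}\big].
\]
On $\G_j$, Lemma \ref{lem:marg} shows that its conditional mean is $L_j[b_\alpha A_0(Y_j^*)/\gamma+O\{\Delta(Y_j^*)\}]$. Its conditional variance is at most $C$ times the above sum of squared lengths. Summing over the independent machines gives
\[
R^{(\alpha)}/(\alpha!\gamma^\alpha)=\bar L(1+a'b_\alpha)+O_P\{(km)^{-1/2}\},
\]
with $a'=O_P\{|A(n/k)|\}$ not depending on $\alpha$. Up to $O_P\{(km)^{-1/2}\}$, we therefore have $R^{(1)}/\bar L=\gamma(1+a'w)$ and $R^{(2)}/(2R^{(1)})=\gamma(1+a'w^2)$.

With $\check w=1/(1-\hat\rho)$, formula \eqref{clz} reads
\[
\check\gamma=\frac{R^{(2)}/(2R^{(1)})-\check wR^{(1)}/\bar L}{1-\check w}+\frac{\check w}{1-\check w}\,(1-\bar L)\,\frac{R^{(1)}}{\bar L}.
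\]
By the condition on $\hat\rho$, the first term is $\gamma+O_P\{(km)^{-1/2}\}+o_P(1/k)$. The second is $\{\gamma/|\rho|+o_P(1)\}(1-\bar L)$. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Work with independent folds, on the event that all $\G_{j,s}$ occur. Put $Q_{j,\alpha}=S_j^{(\alpha)}/(\alpha!\gamma^\alpha)$. Then
\[
(H_1/\gamma)^\alpha\zeta_{j,\alpha}=Q_{j,\alpha}-Q_{j,\alpha-1}+(1-H_\alpha/\gamma)Q_{j,\alpha-1}.
\]
By \eqref{machine}, Lemma \ref{lem:var}(i) and Lemma \ref{lem:thr},
\[
\sum_j\{Q_{j,\alpha}-Q_{j,\alpha-1}-V_j(\chi_\alpha)\}^2=O_P\{\kappa^2A^2(t_N)/m\},\qquad
\sum_jQ_{j,\alpha-1}^2=O_P(\kappa+\kappa^2/m).
\]
Also $(1-H_\alpha/\gamma)^2=O_P\{A^2(t_N)+1/\kappa\}$. It follows that
\[
\sum_j\{(H_1/\gamma)^\alpha\zeta_{j,\alpha}-V_j(\chi_\alpha)\}^2=o_P(\kappa).
\]
The covariance limit and Lindeberg's condition in Step 1 imply, by truncation and Chebyshev's inequality, that $\nu^{-1}\sum_jV_j^2(\phi)\pto\Gamma(\phi,\phi)$ for every polynomial $\phi$. Polarization and the Cauchy--Schwarz inequality, with $H_1\pto\gamma$ and $K/\nu\pto1$, complete the proof.
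\end{proof}

\end{document}
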